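# A characterization of exchangeable nested Pólya urns without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wade, Mongelluzzo and Petrone (2011) proved that a particular two-level Pólya urn is exchangeable and that its de Finetti measure is the Enriched Dirichlet Process. We determine all exchangeable schemes in a much larger class. The observations have finitely many coordinates, with values in standard Borel spaces, and each coordinate is drawn from an initially non-empty urn selected by the preceding ones. A draw may add arbitrary finite measures to all the urns of its level, according to a fixed rule that does not involve later coordinates. We show that such a sequence is exchangeable as soon as its first three terms are, and that two terms are not enough. Exchangeability holds exactly when the urns of each level can be grouped into stages, with the urns of a stage driven by one latent Pólya sequence. We construct the corresponding de Finetti measures and show that they are conjugate. No balance, domination or moment condition is imposed on the reinforcement.

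**Keywords:** Bayesian nonparametrics, conjugacy, Enriched Dirichlet Process, exchangeability, interacting urns, measure-valued Pólya urns

## 1 Motivation

An urn scheme specifies a prior through its predictions, provided that the sequence it generates is exchangeable. The scheme of Blackwell and MacQueen (1973) specifies the Dirichlet Process (DP) in this way. For pairs $(X,Y)$, Wade, Mongelluzzo and Petrone (2011) draw $X$ from one Blackwell–MacQueen urn and $Y$ from a second urn attached to the value of $X$. Their Theorem 4 states that this *Enriched Pólya sequence* is exchangeable, and identifies its de Finetti measure as the Enriched Dirichlet Process (EDP).

In that scheme, an observation $(x,y)$ adds a single ball, of color $y$, to a single $Y$-urn. Nothing is learned about the conditional distribution at any $x'\neq x$. It is natural to let the observation add other colors, in variable amounts, and to let it reach other urns. Which of these modifications still define a prior?

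For a single urn the answer is known. Berti et al. (2023) proved exchangeability when the added measure is a conditional distribution of the base measure given a sub-$\sigma$-algebra. Sariev and Savov (2024) proved the converse, and Chorbadzhiyska, Sariev and Savov (2025) extended it to colors that trigger no reinforcement. These theorems do not cover nested urns. The joint predictive distribution of $(X,Y)$ is in general not that of a single additive urn, even for the EDP. Nor can they be applied urn by urn, since the urns interact and a given urn may never be visited twice.

We answer the question for any number of levels, assuming that later coordinates do not feed back into the urns of earlier ones. The main result, Theorem 2, gives a necessary and sufficient condition for exchangeability and describes the prior. It contains Theorem 4 of Wade et al. (2011) and the single-urn classification as special cases. It also shows that three observations decide the matter. For one urn this was known when the added mass is constant (Berti et al. 2023, Theorem 7), while the argument of Sariev and Savov for variable mass uses four observations.

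Section 2 defines the class of schemes. Section 3 solves the problem for three urns, each used once. Section 4 constructs the priors and states the characterization and its consequences. Section 5 gives an example and Section 6 discusses the limits of the result. All proofs are in the Appendix.

## 2 Preliminaries: Nested Urn Sequences

All spaces are standard Borel, and $\mathcal P(\mathcal X)$ is the space of probability measures on $\mathcal X$. We use measurable disintegration of kernels and measurable enumeration of atoms without further comment; see Kallenberg (2017, Chapter 1).

Let $W_n=(W_n^1,\dots,W_n^d)$, $n\ge1$, take values in a product of $d$ spaces. When discussing level $\ell$ we write
$$X_n=(W_n^1,\dots,W_n^{\ell-1})\in\mathcal X,\qquad Y_n=W_n^\ell\in\mathcal Y,\qquad Z_n=(X_n,Y_n)\in\mathcal Z,$$
and omit $\ell$ from the notation. For $\ell=1$, $\mathcal X$ is a single point. The law of $X_1$ is denoted by $\nu$.

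**Definition 1.** *The sequence $(W_n)$ is a* nested urn sequence *if, at every level, there are a probability kernel $\mu$ from $\mathcal X$ to $\mathcal Y$ and a kernel $K$ from $\mathcal Z\times\mathcal X$ to $\mathcal Y$, with total mass $k(z,x)=K(z,x,\mathcal Y)\in[0,\infty)$, such that for all $n\geq0$*
$$\Pr(Y_{n+1}\in\cdot\mid W_1,\dots,W_n,X_{n+1}=x)=\frac{\mu_x+\sum_{i=1}^nK(Z_i,x,\cdot)}{1+\sum_{i=1}^nk(Z_i,x)}.\tag{1}$$

Thus $\mu_x$ is the initial content of urn $x$, and $K(z,x,\cdot)$ is what that urn receives when $z$ is observed. Any finite positive initial mass can be reduced to one by rescaling $K$. The Enriched Pólya sequence has $d=2$, a Blackwell–MacQueen urn at the first level, and
$$K((x',y'),x,\cdot)=1\{x'=x\}\,\delta_{y'}/\theta(x)$$
at the second, where $\theta(x)>0$ is the precision of the conditional at $x$.

Definition 1 excludes feedback, because the reinforcement at level $\ell$ depends only on the first $\ell$ coordinates. These coordinates therefore form a nested urn sequence of their own. Moreover, given the whole sequence $(X_n)$, the $Y_n$ are still drawn successively according to (1).

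## 3 Finite case: Three Urns

Consider three urns, labelled $0,1,2$, with initial contents $\mu_0,\mu_1,\mu_2\in\mathcal P(\mathcal Y)$. One ball $Y_i$ is drawn from each. Drawing $y_i$ from urn $i$ adds to urn $j\ne i$ a finite measure $K_{ij}(y_i,\cdot)$, of mass $k_{ij}(y_i)$.

Call the system *coherent* if the law of $(Y_0,Y_1,Y_2)$ is the same for all six orders of drawing. In a coherent system, call $i$ and $j$ *linked* if $Y_i$ and $Y_j$ are dependent. They are not linked precisely when $K_{ij}(y_i,\cdot)=k_{ij}(y_i)\mu_j$ for $\mu_i$-a.e. $y_i$. Put
$$F_{ij}(dy_i,dy_j)=\mu_i(dy_i)K_{ij}(y_i,dy_j).$$
We regard $F_{ij}$ and $F_{ji}$ as measures in the same two variables $y_i,y_j$.

**Theorem 1.** *In a coherent system the following hold, for every labelling of the urns.*

1. *If $0$ is linked to $1$ and $1$ to $2$, then $0$ is linked to $2$.*
2. *If $0$ is linked to $1$ but not to $2$, then $k_{20}=0$ $\mu_2$-a.e.*
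3. *If all pairs are linked, there are a constant $\rho\in(0,\infty)$ and sets $A_i$ with $\mu_i(A_i)>0$ such that, for distinct $i,j,l$:*
   - (a) $k_{ij}=\rho1_{A_i}$ *$\mu_i$-a.e.;*
   - (b) $F_{ij}=F_{ji}$ *on $A_i\times A_j$, and $F_{ij}=\rho\,\mu_i\otimes\mu_j$ on $A_i\times A_j^c$;*
   - (c) $K_{il}(y_i,\cdot)=K_{jl}(y_j,\cdot)$ *for $F_{ij}$-a.e. $(y_i,y_j)\in A_i\times A_j$.*

So among three linked urns, a ball adds either nothing or the same mass $\rho$ to both other urns. Every ball it adds is either inactive or has the same effect on the remaining urn as the original ball.

The proof compares two orders of drawing and obtains a signed measure whose marginals vanish. Since reinforcement is non-negative, this measure has a definite sign wherever $Y_1$ and $Y_2$ move the prediction of $Y_0$ in opposite directions. It must then vanish there, and all three statements follow from this fact.

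## 4 Staged Enriched Dirichlet Process

Theorem 1 suggests that the urns of a level fall into groups, and that the urns of a group share a set of latent colors. We call the groups stages, as in the literature on staged trees (Smith and Anderson 2008).

**Definition 2.** *A* staging *of a level consists of measurable maps*
$$\sigma:\mathcal X\to\mathcal S,\qquad \tau:\mathcal Z\to\mathcal T\cup\{\partial\},\qquad\theta:\mathcal S\to(0,\infty)$$
*and a probability kernel $H$ from $\mathcal S$ to $\mathcal T$ such that, with $c(x)=\mu_x\{y:\tau(x,y)\ne\partial\}$, for $\nu$-a.e. $x$*
$$\mu_x\{y:\tau(x,y)\in B\}=c(x)H_{\sigma(x)}(B)\quad\text{for all measurable }B\subseteq\mathcal T.\tag{2}$$

Here $\sigma(x)$ is the stage of urn $x$ and $\tau(z)$ is the latent color of $z$. The extra point $\partial$ marks an uninformative draw. Condition (2) says that the latent color of an informative draw has the same initial law throughout a stage.

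Let $\mu_x(\cdot\mid t)$ be a probability kernel which, for $\nu$-a.e. $x$, is a conditional distribution of $\mu_x$ given $\tau(x,\cdot)=t$. For $t\in\mathcal T$ define the probability measure
$$L_x(t,\cdot)=c(x)\,\mu_x(\cdot\mid t)+\mu_x\big(\cdot\cap\{\tau(x,\cdot)=\partial\}\big).$$
By (2), $\mu_x=\int L_x(t,\cdot)H_{\sigma(x)}(dt)$ for $\nu$-a.e. $x$.

**Definition 3.** *Given a kernel $\mu$ and a staging at each level, a* Staged Enriched Dirichlet Process *(SEDP) is the random probability measure built as follows. Suppose that its marginal $\mathbf P_X$ on the first $\ell-1$ coordinates has been constructed. Conditionally on $\mathbf P_X$, take independent*
$$\mathbf G_s\sim DP(\theta(s)H_s)$$
*for the countably many $s$ with $\mathbf P_X(\sigma=s)>0$, and put $\mathbf G_s=H_s$ for all other $s$. The marginal on the first $\ell$ coordinates is*
$$\mathbf P_Z(dx,dy)=\mathbf P_X(dx)\int L_x(t,dy)\,\mathbf G_{\sigma(x)}(dt).$$

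The EDP is the case $d=2$ with $\sigma(x)=x$ and $\tau(x,y)=y$ at both levels.

### 4.1 Staged Pólya Sequence

**Definition 4.** *A* Staged Pólya sequence *is a nested urn sequence in which every level has a staging and*
$$K((x',y'),x,\cdot)=\frac{1\{\sigma(x')=\sigma(x),\ \tau(x',y')\ne\partial\}}{\theta(\sigma(x))}\,L_x(\tau(x',y'),\cdot).$$

With $s=\sigma(x)$ and $I_n(s)=\{i\le n:\sigma(X_i)=s,\ \tau(Z_i)\neq\partial\}$, the rule (1) becomes
$$\Pr(Y_{n+1}\in\cdot\mid W_1,\dots,W_n,X_{n+1}=x)=\frac{\theta(s)\mu_x+\sum_{i\in I_n(s)}L_x(\tau(Z_i),\cdot)}{\theta(s)+|I_n(s)|}.\tag{3}$$

**Proposition 1.** *A Staged Pólya sequence is exchangeable, and its de Finetti measure is the law of the SEDP with the same parameters.*

The main result is that no other nested urn sequence is exchangeable.

**Theorem 2.** *For a nested urn sequence $(W_n)$ with any finite number of levels, the following are equivalent.*

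1. *$(W_1,W_2,W_3)$ is exchangeable.*
2. *$(W_n)_{n\ge1}$ is exchangeable.*
3. *$(W_n)_{n\geq1}$ has the law of a Staged Pólya sequence with the same initial kernels $\mu$.*

*In that case the de Finetti measure is the law of an SEDP. Exchangeability of $(W_1,W_2)$ is not sufficient, even for $d=1$.*

The proof is by induction on the level. By Theorem 1, being linked is an equivalence relation among the urns visited by a sample. One then needs a measurable label for its classes that does not depend on the sample. This is not automatic, since classes may have $\nu$-measure zero and may arise from ties at several earlier levels. Lemma 1 in the Appendix labels each class by a probability measure concentrated on it. The latent color of an observation is then defined from the reinforcement it causes. For a single urn, this last device appears in Berti et al. (2023, Theorem 8).

### 4.2 Properties

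The simplest way to share information is to add the observed color to other urns with a weight measuring similarity:
$$K((x',y'),x,\cdot)=w(x',x)\,\delta_{y'},\qquad w:\mathcal X^2\to[0,\infty)\text{ measurable}.\tag{4}$$

**Proposition 2.** *Let $d=2$, with an exchangeable first level and reinforcement (4) at the second. Suppose that no $\mu_x$ is a point mass. The sequence is exchangeable if and only if there are measurable maps $\sigma:\mathcal X\to\mathcal S$ and $\rho:\mathcal S\to[0,\infty)$ such that, almost surely,*
$$w(X_1,X_2)=\rho(\sigma(X_1))\,1\{\sigma(X_1)=\sigma(X_2)\},\qquad \mu_{X_1}=\mu_{X_2}\ \text{ whenever }w(X_1,X_2)>0.$$
*In particular:*

1. *If the first level is a Blackwell–MacQueen urn, $x\mapsto\mu_x$ is one-to-one and $w(x,x)>0$ for all $x$, then the sequence is exchangeable if and only if it is an Enriched Pólya sequence.*
2. *If $\mathcal X$ is a connected Polish space, $\nu$ has full support and $w$ is continuous, then exchangeability forces $w$ to be constant.*

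The first statement is a converse to Theorem 4 of Wade et al. (2011). The second rules out smoothing across urns with a Gaussian kernel, for example.

The covariates need not themselves come from an urn.

**Proposition 3.** *Let $(X_n)$ be any exchangeable sequence, with directing measure $\mathbf P_X$. Given $(X_n)$, let the $Y_n$ be drawn by (1). If $(Z_1,Z_2,Z_3)$ is exchangeable, then so is $(Z_n)$. Moreover, for almost every $p$, its law given $\mathbf P_X=p$ is that of a Staged Pólya sequence, whose staging may depend on $p$.*

### 4.3 Posterior

Every prior that arises in Theorem 2 is conjugate.

**Proposition 4.** *Let $\mathbf P$ be an SEDP and let the $W_i$ be i.i.d. from $\mathbf P$, given $\mathbf P$. Almost surely, the posterior given $W_1,\dots,W_n$ is the law of an SEDP. At each level $\sigma$, $\tau$ and $L$ are unchanged, and the other parameters become*
$$\theta_n(s)=\theta(s)+|I_n(s)|,\qquad H_{n,s}=\frac{\theta(s)H_s+\sum_{i\in I_n(s)}\delta_{\tau(Z_i)}}{\theta_n(s)},\qquad\mu_{n,x}=\int L_x(t,\cdot)H_{n,\sigma(x)}(dt).$$

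### 4.4 Comparison with other approaches

For $d=1$ there is one stage. If $\tau\neq\partial$ everywhere, (3) defines the kernel based Dirichlet sequences of Berti et al. (2023). The set $\{\tau=\partial\}$ is the null component of Chorbadzhiyska et al. (2025). The equivalence of statements 2 and 3 of Theorem 2 for $d=1$ is due to these authors and to Sariev and Savov (2024). Our proof does not use their results.

On finite spaces, independent Dirichlet priors attached to stages are standard for chain event graphs (Freeman and Smith 2011). There the stages are part of the model. In Theorem 2 their existence is a conclusion, and there may be uncountably many.

It has been observed before that interaction tends to destroy symmetry. Fortini, Petrone and Sporysheva (2018) study interacting reinforced processes under a property weaker than partial exchangeability for this reason. Blei and Frazier (2011) show that only degenerate decay functions make the distance dependent Chinese restaurant process marginally invariant for all sequential distances. Proposition 2 is close in spirit to their result, while Theorem 2 also allows the amount and the colors of the reinforcement to depend on the observed value.

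Rigon, Scarpa and Petrone (2020) extend the EDP in another direction, using Pitman–Yor conditionals. Their predictive rule involves the number of distinct values and is in general not of the form (1).

## 5 Example

Consider records with three coordinates: a pupil's school, an entry score, and a final score that may be missing. Let the first two form an Enriched Pólya sequence, and denote them by $x$. Suppose the prior guess is that the final score is recorded with probability $c(x)$, and then equals $m(x)+v(x)T$ with $T\sim H$. The functions $c$, $m$ and $v>0$ are fixed.

Let $\sigma(x)$ be the school. Let $\tau(x,y)=(y-m(x))/v(x)$ for a recorded score, and $\tau=\partial$ for a missing one. Then (2) holds, and
$$L_x(t,\cdot)=c(x)\,\delta_{m(x)+v(x)t}+(1-c(x))\,\delta_{\rm missing}.$$
This is a regression with DP errors in each school. A recorded result changes the prediction at every entry score in the same school, because its residual is passed to all of those urns. One could instead let $\sigma(x)$ be a band of entry scores, so that stages cut across schools.

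Wade et al. (2011, Section 4.6) note that the usual ways of making the conditionals dependent sacrifice either conjugacy or the dependence of the base measures on $x$. This example keeps both. Theorem 2 also shows how far one can go with nested urns: informative draws are pooled with equal weights inside a stage, and nothing is pooled between stages.

## 6 Final remarks

Within Definition 1 the characterization is complete. Its restrictions are that the urns start non-empty, that reinforcement is additive, non-negative and given by a fixed kernel, and that there is no feedback.

The last restriction cannot simply be dropped. If $(\xi_n)$ is a non-degenerate Blackwell–MacQueen sequence, the pairs $(X_n,Y_n)=(\xi_{2n-1},\xi_{2n})$ are exchangeable and both coordinates come from additive urns. They do not form a Staged Pólya sequence, because the prediction of $X_2$ depends on $Y_1$. We do not classify schemes with feedback here.

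## Appendix

**Proof of Theorem 1.** Let $\lambda$ be the law of $(Y_0,Y_1,Y_2)$ and put $\Pi_{ij}=(\mu_j+K_{ij})/(1+k_{ij})$. By coherence, the law of $(Y_i,Y_j)$ is
$$\Lambda_{ij}=\mu_i(dy_i)\Pi_{ij}(y_i,dy_j)=\mu_j(dy_j)\Pi_{ji}(y_j,dy_i).$$
It has marginals $\mu_i$ and $\mu_j$, and $(1+k_{ij})\Lambda_{ij}=\mu_i\otimes\mu_j+F_{ij}$. Hence $\mu_i\otimes\mu_j\ll\Lambda_{ij}$, $F_{ij}\ll\Lambda_{ij}$, and
$$(k_{ij}-k_{ji})\Lambda_{ij}=F_{ij}-F_{ji}.\tag{5}$$
The $F_{ij}$ may a priori be infinite. Identities involving differences are read on sets where $k_{ij}$ and $k_{ji}$ are bounded.

*Step 1: a sign constraint.* Let
$$\Xi=\mu_0(dy_0)\Pi_{01}(y_0,dy_1)\Pi_{02}(y_0,dy_2),$$
which dominates $\mu_0\otimes\mu_1\otimes\mu_2$. Drawing last from urn 2, or from urn 1, gives respectively
$$\begin{aligned}(1+k_{02}+k_{12})\lambda&=(1+k_{02})\Xi+F_{12}\,\Pi_{10}(y_1,dy_0),\\(1+k_{01}+k_{21})\lambda&=(1+k_{01})\Xi+F_{21}\,\Pi_{20}(y_2,dy_0).\end{aligned}\tag{6}$$

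Let $\mathcal F$ be the vector space of bounded measurable $f$ for which $(k_{01}+k_{02})f$ is $\mu_0$-essentially bounded. For $f\in\mathcal F$ and $i=1,2$ put
$$u_i(y_i)=\Pi_{i0}f(y_i)-\mu_0f.$$
Then $\int u_i\,d\mu_i=0$, and $u_i=0$ wherever $k_{i0}=0$. If $i$ is not linked to $0$, then $u_i=0$ a.e. If it is linked, some $f\in\mathcal F$ makes $u_i$ non-null, because every indicator is an increasing limit of indicators in $\mathcal F$. A non-null $u_i$ takes each sign on a set of positive measure.

Drawing last from urn 0, and writing $D=1+k_{10}+k_{20}$, we get
$$u:=E[f(Y_0)\mid y_1,y_2]-\mu_0f=\frac{(1+k_{10})u_1+(1+k_{20})u_2}{D}.$$
Define a finite signed measure by integrating out $y_0$:
$$\Delta(dy_1,dy_2)=\int_{y_0} f\,(k_{02}-k_{01})\,d(\lambda-\Xi).$$
The integrand depends only on $y_0$. The measures $\lambda$ and $\Xi$ have the same $(y_0,y_1)$-marginal and the same $(y_0,y_2)$-marginal. So both marginals of $\Delta$ vanish. Subtracting the equations in (6), integrating $f(y_0)$ and using (5), we obtain
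$$\begin{aligned}\Delta&=(u_1-u)F_{12}+(u-u_2)F_{21}\\&=\frac{k_{20}u_1-(1+k_{20})u_2}{D}\,F_{12}+\frac{(1+k_{10})u_1-k_{10}u_2}{D}\,F_{21}.\end{aligned}\tag{7}$$
Thus $\Delta$ is a non-negative measure on $\{u_1>0\ge u_2\}$ and a non-positive measure on $\{u_2>0\ge u_1\}$. Its values on these two sets differ by $\Delta(u_1>0)-\Delta(u_2>0)=0$, so it vanishes on both. Inspecting the coefficients in (7) gives
$$F_{21}(u_1>0\ge u_2)=0,\qquad F_{12}(u_1>0\ge u_2,\ k_{20}>0)=0.\tag{8}$$
The same holds with 1 and 2 interchanged, and with $f$ replaced by $-f$.

*Step 2: statements 1 and 2.* Suppose that $0$ is linked to $1$ but not to $2$. Choose $f$ such that $U=\{u_1>0\}$ has positive measure. We have $u_2=0$ a.e., so $u_1-u=k_{20}u_1/D$. Since $E[u\mid Y_1]=u_1$, it follows that $E[k_{20}/D\mid Y_1]=0$ a.e. on $U$. As $\mu_1\otimes\mu_2\ll\Lambda_{12}$, we get $k_{20}=0$ a.e. This is statement 2.

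In the same situation, (8) gives $K_{21}(y_2,U)=0$ for a.e. $y_2$. Hence
$$\Pr(Y_1\in U\mid y_2)=\frac{\mu_1(U)}{1+k_{21}},\qquad\Pr(Y_1\in U\mid y_0,y_2)=\frac{(1+k_{01})\Pi_{01}(y_0,U)}{1+k_{01}+k_{21}}.$$
Since $Y_0$ and $Y_2$ are independent, the first expression is the $\mu_0$-integral of the second. Also $\mu_1(U)=\int\Pi_{01}(y_0,U)\mu_0(dy_0)$. Subtracting, for a.e. $y_2$,
$$\int\Pi_{01}(y_0,U)\,\frac{k_{01}k_{21}}{(1+k_{01}+k_{21})(1+k_{21})}\,\mu_0(dy_0)=0.$$
Here $\Pi_{01}(y_0,U)>0$, and $k_{01}$ is non-null because 0 and 1 are linked. So $k_{21}=0$ a.e., and 1 is not linked to 2. This proves statement 1.

*Step 3: the added mass does not depend on the receiving urn.* From now on all pairs are linked. A vector space is not the union of two proper subspaces, so some $f\in\mathcal F$ makes both $u_1$ and $u_2$ non-null. As $k_{21}$ is non-null, we may assume, changing the sign of $f$ if necessary, that $V=\{u_2\le0,\ k_{21}>0\}$ has positive measure.

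On $\{u_1>0\}\times V$ we have $F_{21}=0$, so (5) gives $k_{12}\ge k_{21}>0$ a.e. there. Thus $k_{12}>0$ a.e. on $\{u_1>0\}$.

On the rectangle $C=\{u_1>0\}\times\{u_2<0\}$ both $F_{12}$ and $F_{21}$ vanish, by (8). So $k_{12}=k_{21}>0$ a.e. on $C$. Comparing the two equations in (6) gives
$$\frac{k_{12}}{1+k_{02}}=\frac{k_{21}}{1+k_{01}}\qquad\Xi\text{-a.e. on }\mathcal Y\times C.$$
Therefore $k_{01}=k_{02}$ $\mu_0$-a.e. By symmetry there are functions $r_i$ with $k_{ij}=r_i$ a.e. for both $j\neq i$. Put $A_i=\{r_i>0\}$, a set of positive measure. Note that $\mathcal F$ now contains all bounded measurable functions.

*Step 4: the added mass is constant.* Take any $f$ with $u_1,u_2$ non-null. By (8) and its variants, $F_{12}$ and $F_{21}$ vanish on
$$(A_1\times A_2)\cap\{\operatorname{sign}u_1\ne\operatorname{sign}u_2\},$$
where $\operatorname{sign}0=0$. By (5), $r_1(y_1)=r_2(y_2)$ for $\mu_1\otimes\mu_2$-a.e. point of this set. By Fubini's theorem there are positive constants $\rho,\rho'$ such that, a.e.,
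$$\begin{aligned}r_1&=\rho\ \text{ on }A_1\cap\{u_1\ge0\},&\qquad r_2&=\rho\ \text{ on }A_2\cap\{u_2\le0\},\\r_1&=\rho'\text{ on }A_1\cap\{u_1\le0\},& r_2&=\rho'\text{ on }A_2\cap\{u_2\ge0\}.\end{aligned}\tag{9}$$

Suppose $\rho\neq\rho'$. Then $r_1$ and $r_2$ take the same two positive values, and $F_{12}(r_1=r_2>0)=0$, because equal values occur only with opposite signs. As $r_i$ is not constant on $A_i$ for $i=1,2$, the same conclusions hold for the pairs $(1,0)$ and $(2,0)$.

Now take $f=1\{r_0=\rho\}$, so that $\mu_0f>0$. For $i=1,2$ we have $K_{i0}f=0$, and hence $u_i<0$, a.e. on $\{r_i=\rho\}$. So (9) applies to this $f$, and both of its constants equal $\rho$. Then $r_1$ is constant on $A_1$, a contradiction. Thus $\rho=\rho'$ for every pair of urns, which proves (a).

*Step 5.* By (a) and (5), $F_{12}=F_{21}$ on $A_1\times A_2$. On $A_1\times A_2^c$ we have $F_{21}=0$ and $\Lambda_{12}=\mu_1\otimes\mu_2$, so (5) gives the rest of (b).

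Finally, $\Delta=0$ for every bounded $f$, because $k_{01}=k_{02}$ a.e. On $A_1\times A_2$, (7) therefore reads $(u_1-u_2)F_{12}=0$. This says that $K_{10}f(y_1)=K_{20}f(y_2)$ for $F_{12}$-a.e. point of $A_1\times A_2$. Letting $f$ range over the indicators of a countable generating algebra proves (c). □

**Proof of Proposition 1.** We argue by induction on the level. Suppose that a sample $X=(X_n)$ from $\mathbf P_X$ is the Staged Pólya sequence of the first $\ell-1$ levels. For $\ell=1$ there is nothing to assume.

A sample from $\mathbf P_Z$ is obtained as follows. Given $\mathbf P_X$, $(\mathbf G_s)$ and $X$, draw independently $T_n\sim\mathbf G_{\sigma(X_n)}$ and $\varepsilon_n\sim\text{Bernoulli}(c(X_n))$. Then draw $Y_n$ from $\mu_{X_n}(\cdot\mid T_n)$ if $\varepsilon_n=1$, and from $\mu_{X_n}$ conditioned on $\{\tau(X_n,\cdot)=\partial\}$ otherwise.

Condition on $(\mathbf P_X,X)$. Almost surely, each stage of $\mathbf P_X$-measure zero is visited at most once. By Blackwell and MacQueen (1973), the $T_n$ belonging to a stage $s$ follow the Pólya rule with parameter $\theta(s)H_s$, independently across stages and independently of $(\varepsilon_n)$. This description involves only $X$, so it also holds given $X$ alone. In particular, given $X$,
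$$T_n\sim H_{\sigma(X_n)},\qquad Y_n\sim\mu_{X_n}.\tag{10}$$
By (2) and (10), almost surely $\tau(Z_n)=T_n$ when $\varepsilon_n=1$, and $\tau(Z_n)=\partial$ otherwise.

Given $X$, the variables $Y_1,\dots,Y_n$ thus determine $\varepsilon_1,\dots,\varepsilon_n$ and those $T_i$, $i\le n$, with $\varepsilon_i=1$. They are generated from these by independent randomization. A subsequence of a Pólya sequence, selected independently of it, is a Pólya sequence with the same parameter. Hence, with $s=\sigma(X_{n+1})$, the law of $T_{n+1}$ given $X,Y_1,\dots,Y_n$ is
$$\frac{\theta(s)H_s+\sum_{i\in I_n(s)}\delta_{\tau(Z_i)}}{\theta(s)+|I_n(s)|}.$$
Integrating $L_{X_{n+1}}$ against this law gives (3). So a sample from $\mathbf P_Z$ is the Staged Pólya sequence of the first $\ell$ levels. □

The next lemma provides the labels of the stages. Its use of a minimal set of tied coordinates is reminiscent of the canonical Ramsey theorem of Erdős and Rado (1950). For a Staged Pólya sequence $(X_n)$, let $p_{x_1}$ and $p_{x_1,x_2}$ be the predictive laws after one and two observations. "Almost every" pair or triple refers to the law of $(X_1,X_2)$ or $(X_1,X_2,X_3)$.

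**Lemma 1.** *Let $(X_n)$ be a Staged Pólya sequence in $\mathcal X$ with $m\ge0$ levels. Let $\mathcal E\subseteq\mathcal X^2$ be a measurable relation, with sections $\mathcal E_x$, that is symmetric on almost every pair and transitive on almost every triple. There are a measurable set $\mathcal X_+$ and a probability kernel $\Gamma$ from $\mathcal X_+$ to $\mathcal X$ such that, for almost every $(x_1,x_2)$:*

1. *if $x_1\in\mathcal X_+$, then $\Gamma_{x_1}(\mathcal E_{x_1})=1$ and $\Gamma_{x_1}\ll p_{x_1,x_2}$;*
2. *$(x_1,x_2)\in\mathcal E$ if and only if $x_1,x_2\in\mathcal X_+$ and $\Gamma_{x_1}=\Gamma_{x_2}$.*

**Proof of Lemma 1.** We first choose convenient versions. At each level, set $\tau=\partial$ on the null set of urns where (2) or the disintegration property fails. Then replace $\mu_x(\cdot\mid t)$ by $\mu_x$ whenever it is not carried by $\{\tau(x,\cdot)=t\}$. These changes affect the construction in the proof of Proposition 1 only on a null event.

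Use superscripts for levels, and write $x^{<j}$ and $x^{\le j}$ for initial segments of $x$. With $s=\sigma^j(x^{<j})$ and $t=\tau^j(x^{\le j})$, put
$$b_j(x)=\begin{cases}(s,t)&\text{if }t\ne\partial\text{ and }H^j_s(\{t\})=0,\\ \partial&\text{otherwise.}\end{cases}$$
The *tie pattern* of two points is $J(x,v)=\{j:b_j(x)=b_j(v)\ne\partial\}$.

If $b_j(x)=(s,t)$, let $\pi^j_x(v^{<j},dv^j)$ be the restriction of $L^j_{v^{<j}}(t,dv^j)$ to $\{b_j(v)=(s,t)\}$. If $b_j(x)=\partial$, let $\pi_x^j=0$. For $J\subseteq\{1,\dots,m\}$, let $R_x^J(dv)$ be the sub-probability measure obtained by composing, over $j=1,\dots,m$, the kernel $\pi^j_x$ for $j\in J$ and the kernel $\mu^j$ for $j\notin J$. These measures have four properties.

(R1) $R^J_x$ depends on $x$ only through $(b_j(x))_{j\in J}$.

(R2) For every $x'$, and $R_x^J$-a.e. $v$, we have $J(x,v)=J$ and $J(x',v)=J\cap J(x',x)$. Indeed, $b_j(v)=b_j(x)\neq\partial$ for $j\in J$. For $j\notin J$, (2) shows that $b_j(v)$ takes any prescribed value other than $\partial$ with probability zero.

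(R3) $R^J_x\ll p_{x,x'}$ for every $x'$. Indeed, each factor of $R_x^J$ is absolutely continuous with respect to the corresponding factor (3) of $p_{x,x'}$.

(R4) $p_x\ll\sum_JR^J_x$. To see this, let $s=\sigma^j(v^{<j})$. If $t$ is an atom of $H^j_s$, then $L^j_{v^{<j}}(t,\cdot)\ll\mu^j_{v^{<j}}$. If it is not, the same is true outside $\{b_j(v)=(s,t)\}$, by our choice of versions. So the $j$th factor of $p_x$ is absolutely continuous with respect to $\mu^j+\pi^j_x$. Expanding the composition of these sums gives the claim.

Put $\mathcal J(x)=\{J:R^J_x(\mathcal E_x)>0\}$ and $\mathcal X_+=\{x:\mathcal J(x)\neq\emptyset\}$. By (R2) and (R4),
$$J(x_1,x_2)\in\mathcal J(x_1)\qquad\text{for almost every }(x_1,x_2)\in\mathcal E.\tag{11}$$
Fix a total order $\preceq$ on the subsets of $\{1,\dots,m\}$ that extends inclusion. For $x\in\mathcal X_+$, let $J_*(x)$ be the least element of $\mathcal J(x)$, and let $\Gamma_x$ be the normalized restriction of $R_x^{J_*(x)}$ to $\mathcal E_x$. Statement 1 follows from (R3).

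Consequently, a property of almost every triple holds for $\Gamma_{x_1}$-a.e. $x_3$, for almost every $(x_1,x_2)$ with $x_1\in\mathcal X_+$. Since $(X_n)$ is exchangeable, symmetry, transitivity and (11) may be used for the points of such a triple in any order.

For almost every $(x_1,x_2)\in\mathcal E$, both points lie in $\mathcal X_+$ by (11). For $\Gamma_{x_1}$-a.e. $x_3$ we have $(x_1,x_3)\in\mathcal E$, hence $(x_2,x_3)\in\mathcal E$. Then (R2) and (11) give
$$J_*(x_1)\cap J(x_1,x_2)=J(x_2,x_3)\in\mathcal J(x_2).$$
Thus
$$J_*(x_2)\preceq J_*(x_1)\cap J(x_1,x_2)\preceq J_*(x_1).$$
By symmetry equality holds throughout, so $J_*(x_1)=J_*(x_2)=:J_*$ and $J_*\subseteq J(x_1,x_2)$. By (R1), $R^{J_*}_{x_1}=R^{J_*}_{x_2}$. By (R3) and transitivity, $\mathcal E_{x_1}$ and $\mathcal E_{x_2}$ agree up to a null set of this measure. So $\Gamma_{x_1}=\Gamma_{x_2}$.

Conversely, suppose that $x_1,x_2\in\mathcal X_+$ and $\Gamma_{x_1}=\Gamma_{x_2}$. Then $\Gamma_{x_1}$-a.e. $x_3$ is related to both points. Outside a null set of pairs, transitivity gives $(x_1,x_2)\in\mathcal E$. □

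**Proof of Theorem 2.** Proposition 1 gives $3\Rightarrow2$ and the de Finetti measure, and $2\Rightarrow1$ is trivial. Assume statement 1. Fix a level and suppose, inductively, that $(X_n)$ has the law of a Staged Pólya sequence. We construct a staging for this level.

*Step 1: linked urns.* A triple $(x_0,x_1,x_2)$, of not necessarily distinct points, defines a system as in Section 3, with
$$\mu_i=\mu_{x_i},\qquad K_{ij}(y,\cdot)=K((x_i,y),x_j,\cdot).$$
Both $(X_1,X_2,X_3)$ and $(Z_1,Z_2,Z_3)$ are exchangeable. By uniqueness of conditional distributions, the system is coherent for almost every triple. Let
$$\mathcal E=\Big\{(x,x'):\ \mu_x\{y:K((x,y),x',\cdot)\ne k((x,y),x')\mu_{x'}\}>0\Big\}.$$
This measurable relation expresses that two urns are linked. It is symmetric on almost every pair, and transitive on almost every triple by Theorem 1. Let $\mathcal X_+$ and $\Gamma$ be given by Lemma 1.

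For almost every $(x_1,x_2)\in\mathcal E$ we have $\Gamma_{x_1}=\Gamma_{x_2}$. For $\Gamma_{x_1}$-a.e. $x_0$, the triple $(x_0,x_1,x_2)$ is coherent and pairwise linked. By Lemma 1, it may also be assumed to avoid any given null set of triples.

*Step 2: definition of the staging.* Put
$$r(x,y)=\int k((x,y),x_0)\Gamma_x(dx_0)\quad\text{for }x\in\mathcal X_+,$$
and $r=0$ for other $x$. Let $A_x=\{y:r(x,y)>0\}$, and let $\rho(x)$ be the $\mu_x$-essential supremum of $r(x,\cdot)$.

For the triples of Step 1, part (a) of Theorem 1 gives $k_{10}=k_{12}=\rho1_{A_1}$ and $k_{20}=k_{21}=\rho1_{A_2}$ a.e. The functions $k_{12}$ and $k_{21}$ do not involve $x_0$. Integrating over $x_0$, we find for almost every $(x_1,x_2)\in\mathcal E$ that
$$\rho(x_1)=\rho(x_2)\in(0,\infty),\qquad k((x_1,\cdot),x_2)=\rho(x_1)1_{A_{x_1}}\quad\mu_{x_1}\text{-a.e.}\tag{12}$$
Applying (12) to each pair in those triples, we may take $A_i=A_{x_i}$ in Theorem 1 for $i=0,1,2$.

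For $z=(x,y)$ with $y\in A_x$, consider the measure on $\mathcal Z$
$$M_z(dx_0,dy_0)=\Gamma_x(dx_0)\,1_{A_{x_0}}(y_0)\,K(z,x_0,dy_0).$$
If its mass is positive and finite, let $\tau(z)\in\mathcal T:=\mathcal P(\mathcal Z)$ be its normalization. In all other cases let $\tau(z)=\partial$. Put $c(x)=\mu_x(\tau(x,\cdot)\ne\partial)$.

If $c(x)>0$ and $\rho(x)<\infty$, let $h_x$ be the law of $\tau(x,\cdot)$ under $\mu_x$, conditioned on $\tau\neq\partial$, and set
$$\sigma(x)=\big(\Gamma_x,\ 1/\rho(x),\ h_x\big).$$
Let $\theta(s)$ and $H_s$ be the second and third components of such a label $s$. Give all remaining $x$ one extra label $*$, reset $\tau(x,\cdot)=\partial$ and $c(x)=0$ for them, and choose $\theta(*)$ and $H_*$ arbitrarily. Then (2) holds by construction.

*Step 3: reinforcement between linked urns.* Fix $(x_1,x_2)\in\mathcal E$ outside a null set. Write $z_i=(x_i,y_i)$ and $\rho=\rho(x_1)$. For the triples of Step 1, parts (a) and (b) of Theorem 1 give
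$$K_{ij}(y_i,A_j)=\rho\,\mu_j(A_j)>0\qquad\text{for a.e. }y_i\in A_i.\tag{13}$$
So for $i=1,2$ and a.e. $y_i\in A_i$, the mass of $M_{z_i}$ lies in $(0,\rho]$. Thus $\{\tau(x_i,\cdot)\ne\partial\}=A_i$ up to a null set, $c(x_i)=\mu_i(A_i)$, and $\sigma(x_i)\ne*$.

Let $(U_1,U_2)$ have as its law the normalized restriction of $F_{12}$ to $A_1\times A_2$. By (b) and (13), $U_i$ has law $\mu_i(\cdot\mid A_i)$. By (c) with $l=0$ and Fubini's theorem, almost surely
$$K((x_1,U_1),x_0,\cdot)=K((x_2,U_2),x_0,\cdot)\quad\text{for }\Gamma_{x_1}\text{-a.e. }x_0.$$
As $\Gamma_{x_1}=\Gamma_{x_2}$, this gives
$$\tau(x_1,U_1)=\tau(x_2,U_2)=:T\quad\text{a.s.}$$
Hence $h_{x_1}=h_{x_2}$. Together with (12) and Lemma 1, this shows that for almost every pair
$$(x_1,x_2)\in\mathcal E\iff\sigma(x_1)=\sigma(x_2)\ne*.\tag{14}$$

Next apply (c) with $(i,j,l)=(1,0,2)$. By Fubini's theorem, for a.e. $y_1\in A_1$ we have $K(z_1,x_2,\cdot)=K(z_0,x_2,\cdot)$ for $M_{z_1}$-a.e. $z_0$. Therefore
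$$K(z_1,x_2,\cdot)=\int K(z_0,x_2,\cdot)\,\tau(z_1)(dz_0),$$
which depends on $y_1$ only through $\tau(z_1)$.

The conditional law of $U_2$ given $U_1=y_1$ is $K(z_1,x_2,\cdot\cap A_2)/(\rho\,c(x_2))$. Being a function of $T$, it is also the conditional law of $U_2$ given $T$. Since $T=\tau(x_2,U_2)$, that law is $\mu_{x_2}(\cdot\mid T)$. On $A_2^c$, part (b) gives $K(z_1,x_2,\cdot)=\rho\mu_{x_2}$. For a.e. $y_1\notin A_1$ the reinforcement is zero. Altogether,
$$K(z_1,x_2,\cdot)=\frac{1\{\tau(z_1)\ne\partial\}}{\theta(\sigma(x_2))}\,L_{x_2}(\tau(z_1),\cdot)\qquad\text{for }\mu_{x_1}\text{-a.e. }y_1.\tag{15}$$

*Step 4: identification of the law.* Keep the sequence $(X_n)$, and generate $\tilde Y_n$ by the staged rule (3). Put $\tilde Z_n=(X_n,\tilde Y_n)$. By (10), $\tilde Y_i\sim\mu_{X_i}$ given $(X_n)$. As $(X_n)$ is exchangeable, (14), (15) and statement 2 of Theorem 1 hold almost surely along this sequence, for all choices of distinct indices. Evaluate the right sides of (1) and (3) at $\tilde Z_1,\dots,\tilde Z_n,X_{n+1}$. There are two cases.

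Suppose that $(X_i,X_{n+1})\in\mathcal E$ for some $i\le n$. By statement 2 of Theorem 1, the observations not linked to $X_{n+1}$ contribute nothing to (1). The linked ones contribute (15). By (14), the two rules agree.

Suppose that there is no such $i$. Then every $K(\tilde Z_i,X_{n+1},\cdot)$ is a multiple of $\mu_{X_{n+1}}$. Also $I_n(\sigma(X_{n+1}))$ is empty, by (14) and because $\tau=\partial$ on the stage $*$. Both rules give $\mu_{X_{n+1}}$.

So $(\tilde Z_n)$ obeys (1), and it has the same law as $(Z_n)$. This completes the induction.

*Step 5: two observations do not suffice.* Take $d=1$ and $\mathcal Y=\{0,1\}$, with uniform initial content. When $y$ is drawn, add $\delta_{1-y}$. The outcomes $(0,1)$ and $(1,0)$ both have probability $3/8$, so $(W_1,W_2)$ is exchangeable. But $(0,0,1)$ has probability $5/48$ and $(0,1,0)$ has probability $9/48$. □

**Proof of Proposition 2.** Assume exchangeability. As no $\mu_x$ is a point mass, the relation $\mathcal E$ in the proof of Theorem 2 is $\{w>0\}$. The formula for $w$ follows from (12) and (14), taking $\rho(s)=1/\theta(s)$ for $s\neq*$ and $\rho(*)=0$. Given $(X_1,X_2)$, the law of $Y_2$ is
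$$\frac{\mu_{X_2}+w(X_1,X_2)\mu_{X_1}}{1+w(X_1,X_2)}.$$
By exchangeability it equals $\mu_{X_2}$. So $\mu_{X_1}=\mu_{X_2}$ whenever $w(X_1,X_2)>0$.

Conversely, assume the two conditions and condition on $(X_n)$. The $Y_n$ in a class $\{\sigma=s\}$ with $\rho(s)>0$ follow a Blackwell–MacQueen rule with precision $1/\rho(s)$ and their common base measure. Those in a class with $\rho(s)=0$ are independent with laws $\mu_{X_n}$. Different classes are independent. This law does not depend on the order of drawing, so the pairs are exchangeable.

In case 1, the conditions force $w(X_1,X_2)=0$ a.s. on $\{X_1\ne X_2\}$. The sequence is then the Enriched Pólya sequence with $\theta(x)=1/w(x,x)$. The converse follows from Proposition 1.

In case 2, almost every triple satisfies
$$w(x_1,x_2)=w(x_2,x_1),\qquad w(x_1,x_2)\,w(x_1,x_3)\,\big(w(x_1,x_2)-w(x_1,x_3)\big)=0.$$
By (1), the law of $(X_1,X_2,X_3)$ dominates $\nu^{\otimes3}$, which has full support. By continuity the identities hold everywhere. So $w(x_1,\cdot)$ takes at most one non-zero value, and is constant by connectedness. By symmetry, $w$ is constant. □

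**Proof of Proposition 3.** As in Step 1 of the proof of Theorem 2, almost every triple of covariates is coherent. Hence, for almost every value $p$ of $\mathbf P_X$, $p^{\otimes3}$-a.e. triple is coherent. Given $\mathbf P_X=p$, the pairs form a nested urn sequence whose first level has initial content $p$ and no reinforcement. Its first three terms are exchangeable, so Theorem 2 applies. A mixture of exchangeable laws is exchangeable. □

**Proof of Proposition 4.** Fix a level and use the construction in the proof of Proposition 1. On $\{\sigma(X_i)=\sigma(X_{n+1})\}$, the variable $T_i$ has law $H_{\sigma(X_{n+1})}$ given $X$, by (10). So, almost surely, if $c(X_{n+1})>0$ and $i\in I_n(\sigma(X_{n+1}))$, then $\mu_{X_{n+1}}(\cdot\mid\tau(Z_i))$ is carried by $\{\tau(X_{n+1},\cdot)=\tau(Z_i)\}$.

Let $\nu_n$ be the conditional law of $X_{n+1}$ given $W_1,\dots,W_n$. It follows that, for almost all data and $\nu_n$-a.e. $x$ with $c(x)>0$, the measure $\mu_x(\cdot\mid t)$ is carried by $\{\tau(x,\cdot)=t\}$ for $H_{n,\sigma(x)}$-a.e. $t$. Hence $\mu_{n,x}$ satisfies (2) with $H_n$ and the same $c(x)$. It has the same conditional distributions $\mu_x(\cdot\mid t)$ and the same restriction to $\{\tau(x,\cdot)=\partial\}$ as $\mu_x$. When $c(x)=0$, simply $\mu_{n,x}=\mu_x$. Thus $(\sigma,\tau,\theta_n,H_n)$ is a staging for $\mu_n$, with the same kernel $L$.

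By (3), given $W_1,\dots,W_n$, the sequence $(W_{n+i})_{i\ge1}$ is the Staged Pólya sequence with these parameters. Its directing measure is $\mathbf P$, so Proposition 1 identifies the posterior. □
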